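\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathsf A}
\newcommand{\E}{\operatorname{E}}
\newcommand{\p}{\operatorname{P}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\CoVaR}{\operatorname{CoVaR}}
\newcommand{\MES}{\operatorname{MES}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\one}{\mathbf 1}
\newcommand{\mass}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
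\newcommand{\D}{\,\mathrm d}

\title{Which Cash-Additive Systemic Risk Forecasts Can Be Ranked?\\ The Necessity of Multi-Objective Elicitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fissler and Hoga showed that forecasts of CoVaR and MES, reported together with VaR, can be ranked by two scores in lexicographic order. We prove a converse. Consider a cash-additive, continuous, $k$-dimensional risk measure on the densities comparable to a reference density with Lipschitz logarithm, such as Student's $t$. Then exactly one of two things happens. Either the risk measure has a strictly consistent lexicographic score with at most $k$ components and at most exponential growth, built by iterated conditional elicitation. Or there is a model with light-tailed forecasts in which a forecast that is always wrong has the same joint law with the losses as the correct forecast, so that no criterion based on this law can rank the two. The dichotomy is global, and it assumes neither smoothness nor identifiability. A least-cost capital allocation and a VaR with contagion are both identifiable, yet fall into the second class.
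\end{abstract}

\section{Motivation}\label{sec:intro}

A comparative backtest decides which of two risk forecasts has done better. The usual tool is a strictly consistent scoring function, and a risk measure that has one is called elicitable (Gneiting, 2011; Nolde and Ziegel, 2017). This tool is not available for the systemic risk measures CoVaR (Adrian and Brunnermeier, 2016; Girardi and Erg\"un, 2013) and MES (Acharya et al., 2017). Fissler and Hoga (2024a) prove that, under regularity conditions, they are not elicitable even jointly with the value-at-risk (VaR) of the reference position. They nevertheless obtain comparative backtests, by letting the score take values in $\R^2$ with the lexicographic order. Their notion of \emph{multi-objective elicitability} has since been applied to expected shortfall contributions (Koike et al., 2024) and to copulas (Fissler and Hoga, 2024b).

So a lack of elicitability does not preclude a ranking of forecasts, and one has to ask what does. Could a further relaxation reach more risk measures? Could it reach all identifiable ones, that is, all those defined by moment equations? Fissler and Hoga (2024a, Section B.2) propose their scores as a way to bridge exactly this gap.

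These questions call for a notion of ranking that does not presuppose scores. In the tradition of Murphy and Winkler (1987), we describe the long-run record of a forecaster by the joint law of forecast and outcome. We call a risk measure \emph{rankable} if some ordering of records always places the correct forecast ahead of any different forecast based on the same information. The ordering may be non-linear, discontinuous and incomplete. There is one evident obstacle: a wrong forecast might have the very same record as the correct one. We call such a forecast an \emph{impostor}.

Our main result, Theorem~\ref{thm:main}, shows that this is the only obstacle, and that the method of Fissler and Hoga succeeds whenever it is absent. It concerns $k$-dimensional risk measures that are cash-additive in every component and continuous in a weak sense, on the densities comparable to a fixed reference density. Forecasts are required to have light tails. If such a risk measure has no impostor, then it splits linearly into at most $k$ blocks, each of which is elicitable given the preceding ones. The resulting lexicographic score has an explicit form. Two consequences are that rankability implies identifiability, and that, for scores of at most exponential growth, no order on any $\R^m$ achieves more than iterated conditional elicitation.

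The theorem also yields a short test for the existence of impostors (Corollary~\ref{cor:test}). We apply it to an efficient allocation rule in the sense of Feinstein et al.\ (2017) and Armenti et al.\ (2018). Fissler et al.\ (2021) left open whether, and in which sense, such rules are elicitable. For the rule that bounds the expected total shortfall, we find a strictly consistent score with countably many components, but we also show that the rule has an impostor. A VaR that accounts for contagion between two banks has an impostor as well. Both risk measures are identifiable. Hence no method that ranks records can close the gap between identification and forecast comparison.

Earlier characterisations concern real-valued scores. For real-valued functionals, convex level sets, identifiability and elicitability coincide under regularity conditions (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014); see Weber (2006) and Bellini and Bignozzi (2015) for the cash-additive case. For vector-valued functionals, there are partial results by Frongillo and Kash (2015, 2021) and Fissler and Ziegel (2016, 2019). Jia (2026) shows that elicitation through identifiable reports can need arbitrarily many more coordinates than identification. Conditional elicitability is due to Emmer et al.\ (2015), and Fissler and Hoga (2024a, Theorem 3.7) prove that it is sufficient for multi-objective elicitability. Whether backtesting needs elicitability at all has been debated since Acerbi and Sz\'ekely (2014). We are not aware of an earlier result that derives lexicographic scores from the mere possibility of ranking.

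Section~\ref{sec:def} gives the definitions and Section~\ref{sec:main} the main theorem. Section~\ref{sec:appl} treats specific systemic risk measures, and Section~\ref{sec:disc} discusses the limits of the results. All proofs are in the Supplement.

\section{Formal definition of rankability}\label{sec:def}

\subsection{Distributions and risk measures}

Let $Y\in\R^d$ be a vector of losses. Fix a probability density $w>0$ on $\R^d$ such that $\log w$ is Lipschitz, with constant $\kappa$. Multivariate Student densities and products of Laplace or logistic densities qualify. For a probability density $f$, put $\delta(f)=\operatorname{ess\,sup}|\log(f/w)|$, and let
\[
\F=\{f\colon\delta(f)<\infty\},\qquad K_C=\{f\colon\delta(f)\le C\}.
\]
Thus $\F$ fixes the order of the tails, but imposes neither smoothness nor a parametric form. We equip it with convergence in distribution. If $Y$ has density $f$, then $Y+a$ has density $\tau_af=f(\cdot-a)$.

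Reports lie in a linear subspace $\A\subseteq\R^d$ of dimension $k\ge1$. In our examples $\A=\R^d$. A smaller $\A$ allows for observed variables to which no capital is assigned. The following is assumed throughout Section~\ref{sec:main}.

\begin{assumption}\label{ass:T}
The risk measure $T\colon\F\to\A$ is
\begin{enumerate}[\rm(i)]
\item cash-additive: $T(\tau_af)=T(f)+a$ for all $f\in\F$ and $a\in\A$;
\item continuous on $K_C$ for every $C$.
\end{enumerate}
\end{assumption}

Part (ii) is mild, because the densities in $K_C$ have a common envelope. It holds for the mean whenever $w$ has a finite first moment. We call $T$ \emph{identifiable} if there is an $\R^n$-valued function $V$ such that $\int V(r,y)f(y)\D y=0$ holds exactly when $r=T(f)$.

\subsection{Records and impostors}

We use a version of the prediction spaces of Gneiting and Ranjan (2013).

\begin{defn}\label{def:model}
A \emph{forecasting model} is a random element $(f,R',Y)$ of $\F\times\A\times\R^d$ such that $Y$ has conditional density $f$ given $(f,R')$ and, with $R=T(f)$,
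\begin{equation}\label{eq:light}
\E\exp\big\{L\big(\delta(f)+|R|+|R'|\big)\big\}<\infty\qquad\text{for all }L>0.
\end{equation}
We call $R$ the \emph{correct} forecast and $R'$ its \emph{rival}. Their \emph{records} are $\law(R,Y)$ and $\law(R',Y)$.
\end{defn}

One may think of $f$ as the current market regime, and of $R'$ as the output of a bank's internal model. Condition \eqref{eq:light} ensures that our negative results are not caused by heavy-tailed forecasts.

\begin{defn}\label{def:rank}
\begin{enumerate}[(i)]
\item $T$ is \emph{rankable} if there is a strict partial order $\lhd$ on the probability laws on $\A\times\R^d$ such that $\law(R,Y)\lhd\law(R',Y)$ in every forecasting model with $\p(R'\ne R)>0$.
\item $T$ \emph{has an impostor} if there is a forecasting model with $\p(R'\neq R)>0$ and $\law(R',Y)=\law(R,Y)$.
\end{enumerate}
\end{defn}

In independent repetitions of a model with an impostor, every statistic computed from one forecaster's reports and the losses has the same distribution for both forecasters, at every sample size.

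\begin{example}
Suppose that $T(f_1)=T(f_2)=a$, while $f_3=(f_1+f_2)/2$ has $T(f_3)=b\ne a$. Let the regimes $f_1,f_2,f_3$ have probabilities $1/4,1/4,1/2$, and let the rival interchange $a$ and $b$. Each forecast is then uniform on $\{a,b\}$ and independent of $Y$. So non-convex level sets produce impostors. The risk measures in Section~\ref{sec:appl} have convex level sets, and this construction does not apply to them.
\end{example}

\section{Rankability and multi-objective elicitability}\label{sec:main}

\subsection{The main result}

A \emph{vector order} $\preceq$ on $\R^m$ is a partial order that is preserved by translations and by multiplication with positive numbers. Its strict part is $\prec$. In the lexicographic order, the first coordinate in which two vectors differ decides. For a score $S$ we write $\bar S(r,f)=\int S(r,y)f(y)\D y$.

\begin{defn}
A measurable map $S\colon\A\times\R^d\to\R^m$ is \emph{tempered} if $\int|S(r,y)|w(y)\D y\le Ce^{L|r|}$ for some $C,L$ and all $r$. It is \emph{strictly consistent} for $T$ with respect to $\preceq$ if $\bar S(T(f),f)\prec\bar S(r,f)$ for all $f\in\F$ and $r\ne T(f)$.
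\end{defn}

The second property is the strong form of multi-objective consistency of Fissler and Hoga (2024a). The first makes expected scores finite in every forecasting model.

Given an orthogonal decomposition $\A=E_1\oplus\dots\oplus E_m$, we write $r_j$ for the component of $r$ in $E_j$ and $r_{<j}=r_1+\dots+r_{j-1}$, and likewise for $T$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:T}, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $T$ is rankable.
\item $T$ has no impostor.
\item $T$ has a tempered strictly consistent score with respect to some vector order on some $\R^m$.
\item There are an orthogonal decomposition $\A=E_1\oplus\dots\oplus E_m$ with $m\le k$, vectors $\theta_j\in E_j$ and $w$-integrable functions $v_j\colon\R^d\to E_j$ with the following property. Put
\begin{equation}\label{eq:score}
S_j(r,y)=\int_0^1e^{s\,\theta_j\cdot r_j}\;r_j\cdot v_j(y-r_{<j}-sr_j)\D s .
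\end{equation}
Whenever $f\in\F$ and $r_{<j}=T_{<j}(f)$, the value $T_j(f)$ is the unique minimiser of $r_j\mapsto\bar S_j(r,f)$ and the unique zero of $r_j\mapsto\int v_j(y-r_{<j}-r_j)f(y)\D y$.
\end{enumerate}
In case {\rm(iv)}, the score $(S_1,\dots,S_m)$ is tempered and strictly consistent with respect to the lexicographic order.
\end{thm}

For each $r$, the integral \eqref{eq:score} exists for almost all $y$, and we set it to zero elsewhere. Part (iv) says that each block $T_j$ is elicitable once the earlier blocks are known. The implication from (iii) to (iv) is therefore a converse to Theorem 3.7 of Fissler and Hoga (2024a). For $k=2$ there are only two possibilities: a rankable pair is either elicitable, or it has their two-step structure after a rotation of coordinates.

\begin{cor}\label{cor:dich}
Under Assumption~\ref{ass:T}, exactly one of the following holds.
\begin{enumerate}[\rm(a)]
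\item $T$ is rankable. Then $T$ is identifiable by $k$ moment equations. Moreover, let $(R_t,R'_t,Y_t)_{t\ge1}$ be stationary and ergodic, with one-period law given by a forecasting model with $\p(R'\ne R)>0$. Then, for the score \eqref{eq:score}, almost surely
\[
\frac1n\sum_{t=1}^nS(R_t,Y_t)\prec_{\rm lex}\frac1n\sum_{t=1}^nS(R'_t,Y_t)\qquad\text{for all large }n.
\]
\item $T$ has an impostor with $\p(R'\ne R)=1$.
\end{enumerate}
\end{cor}

\begin{rem}
The substance of Theorem~\ref{thm:main} is the step from (ii) to (iv). A minimax argument first produces scores that are only approximately consistent. This duality between undetectable deviations and incentive payments is familiar from mechanism design (Rochet, 1987; Rahman, 2012). The approximate scores need not converge, since their discriminating power may drift off to infinity. We use cash-additivity to recentre them at a point where it is relatively largest, as in blow-up arguments for differential equations, and obtain a non-trivial exact score. A fixed-point argument in the spirit of Choquet and Deny (1960) and Margulis (1966) makes this score an eigenvector of all translations. Finally, Brouwer's theorem shows that the densities it leaves undistinguished are cut out by moment equations. This allows the whole argument to be repeated in lower dimension.
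\end{rem}

\subsection{A test for impostors}

A locally integrable vector field $h$ on $\R^d$ is \emph{curl-free} if $\partial_ih_j=\partial_jh_i$ for all $i,j$, in the sense of generalised functions.

\begin{cor}\label{cor:test}
Let Assumption~\ref{ass:T} hold with $\A=\R^d$. Let $u\colon\R^d\to\R^n$ be $w$-integrable, with $T(f)=0$ if and only if $\int uf=0$. If $T$ is rankable, there are $\theta\in\R^d$ and $H\in\R^{d\times n}$ such that the field
\begin{equation}\label{eq:field}
y\mapsto e^{-\theta\cdot y}Hu(y)
\end{equation}
is curl-free and not almost everywhere zero. If there are no such $\theta$ and $H$, then $T$ has an impostor.
\end{cor}

This is a relative of Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). That principle involves an unknown matrix-valued function, and its failure excludes smooth real-valued scores. Here there are finitely many unknown numbers, and failure excludes every ranking of records.

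\section{Structural results for systemic risk measures}\label{sec:appl}

\subsection{CoVaR and MES}

Let $d=2$ and $\alpha,\beta\in(0,1)$. Given the event $\{Y_1\ge\VaR_\beta(Y_1)\}$, the $\alpha$-quantile of $Y_2$ is $\CoVaR_{\alpha|\beta}$ and the mean of $Y_2$ is $\MES_\beta$. For the latter, let $w$ have a finite first moment. The pairs $(\VaR_\beta,\CoVaR_{\alpha|\beta})$ and $(\VaR_\beta,\MES_\beta)$ satisfy Assumption~\ref{ass:T}. They have the form (iv) with the coordinate axes as $E_1,E_2$, with $\theta_1=\theta_2=0$, with $v_1(y)=\one\{y_1\le0\}-\beta$, and with
\[
v_2(y)=\one\{y_1>0\}\big(\one\{y_2\le0\}-\alpha\big)\qquad\text{or}\qquad v_2(y)=-\one\{y_1>0\}\,y_2 .
\]
Up to terms free of $r_j$, formula \eqref{eq:score} returns the pinball and quadratic members of the families in Fissler and Hoga (2024a, Theorem 4.4).

\subsection{Least-cost capital allocations}

A second family of systemic risk measures asks for the cheapest capital vector that makes a system of $d\ge2$ institutions acceptable:
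\begin{equation}\label{eq:ear}
T(f)=\operatorname*{arg\,min}\Big\{\pi\cdot r\colon\ \int\ell(y-r)f(y)\D y\le0\Big\}.
\end{equation}
Here $\pi\in(0,\infty)^d$ is a price vector and $\ell$ aggregates the losses net of capital. The basic example bounds the expected total shortfall. It leads to a quantile allocation of the kind studied by Dhaene et al.\ (2012).

\begin{prop}\label{prop:ear}
Let $d\ge2$, let $w$ have a finite first moment, and let $\pi=(1,\dots,1)$ and $\ell(y)=\sum_iy_i^+-c$ with $c>0$.
\begin{enumerate}[\rm(i)]
\item The rule \eqref{eq:ear} is well defined, satisfies Assumption~\ref{ass:T} and is identifiable.
\item It has an impostor. Hence it has no tempered strictly consistent score with finitely many components.
\item Order $\R^{\mathbb N}$ by declaring $x\prec x'$ if $x_n<x'_n$ for all large $n$. Then the score with components
\[
S_n(r,y)=e^{-n\,\pi\cdot r}\big(n\,\ell(y-r)-1\big),\qquad n\in\mathbb N,
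\]
is strictly consistent for the rule.
\end{enumerate}
\end{prop}

The definition of Fissler and Hoga admits infinitely many objectives. By parts (ii) and (iii), multi-objective elicitability in that generality does not guarantee a valid comparative backtest, and finite dimension cannot be dropped from Theorem~\ref{thm:main}(iii). The reason is that the order in (iii) survives averaging over finitely many regimes, but not over infinitely many.

The impostor is not due to the kinks of this particular $\ell$. For convex $\ell$, the first-order conditions of \eqref{eq:ear} correspond to $u=(\ell,\Pi\nabla\ell)$, where $\Pi$ is the orthogonal projection onto $\pi^\perp$.

\begin{prop}\label{prop:general}
Let $d\ge2$ and let $\ell$ be locally Lipschitz. Suppose that the rule \eqref{eq:ear} satisfies the hypotheses of Corollary~\ref{cor:test} with $u=(\ell,\Pi\nabla\ell)$. Then it has an impostor, unless $P(\partial)\ell=0$ for some non-zero polynomial $P$ of degree at most two.
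\end{prop}

\subsection{VaR with contagion}

In CoVaR, the first position affects the report for the second, but not conversely. Now let each of two banks bear a share $\lambda\in(0,1)$ of the other's shortfall. Their capital requirements at level $\alpha\in(0,1)$ solve
\begin{equation}\label{eq:net}
r_1=\VaR_\alpha\big(Y_1+\lambda(Y_2-r_2)^+\big),\qquad r_2=\VaR_\alpha\big(Y_2+\lambda(Y_1-r_1)^+\big).
\end{equation}

\begin{prop}\label{prop:net}
For each $f\in\F$, the system \eqref{eq:net} has a unique solution $T(f)$. This risk measure satisfies Assumption~\ref{ass:T}, is identifiable, and has an impostor.
\end{prop}

For $\lambda=0$, the solution is a pair of quantiles and hence elicitable. So an arbitrarily small amount of mutual contagion destroys rankability. Table~\ref{tab} collects the examples.

\begin{table}[h]
\centering
\caption{Properties of the examples on $\F$.}\label{tab}
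\begin{tabular}{lcc}
\toprule
Risk measure & Identifiable & Rankable\\
\midrule
$(\VaR,\CoVaR)$ and $(\VaR,\MES)$ & yes & yes\\
Least-cost allocation of Proposition~\ref{prop:ear} & yes & no\\
VaR with contagion \eqref{eq:net} & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and outlook}\label{sec:disc}

Under Assumption~\ref{ass:T}, a supervisor who wants to rank models by their records loses no risk measure by insisting on lexicographic scores. If no such score is available, then no non-linear criterion and no larger sample will help. Corollary~\ref{cor:test} can be used to screen a proposed risk measure before it is adopted. An impostor on $\F$ is also an impostor on any larger class of distributions.

The results have three limits. First, they concern rankings of individual records. A procedure that uses the rival forecast or other covariates as instruments, such as a conditional calibration test, may still expose an impostor. Second, the proof needs cash-additivity in every component of the report. This excludes the triplet of VaR, CoVaR and conditional expected shortfall, for which Fissler and Hoga give a lexicographic score directly. We do not treat functionals without this symmetry. Third, our impostors come from a duality argument. Their forecasts have all exponential moments, but we do not show that they can be chosen bounded. Relatedly, we do not know whether temperedness can be omitted in Theorem~\ref{thm:main}(iii).

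\appendix
\section*{Supplement}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Reduction to a single stage}

Let $X$ be the Banach space of functions with $\|f\|=\operatorname{ess\,sup}|f|/w<\infty$. It is the dual of $L^1(w)$ under the pairing $\int vf$. We have
\[
\|\tau_af\|\le e^{\kappa|a|}\|f\|,\qquad\delta(\tau_af)\le\delta(f)+\kappa|a|.
\]
Each $K_C$ is weak$^*$ compact. Bounded continuous functions lie in $L^1(w)$, so on $K_C$ the weak$^*$ topology is that of convergence in distribution. If $f\in\F$, $\int\mu=0$ and $\|\mu\|\le e^{-\delta(f)}/2$, then $f+\mu\in K_{\delta(f)+1}$. In particular, $T$ is norm continuous on $\F$.

Call a subspace $U\subseteq\A$ \emph{flat} if
\[
\G:=T^{-1}(U)=\F\cap M,
\]
where $M\subseteq X$ is the annihilator of finitely many functions in $L^1(w)$. In this case $M$ is the linear span of $\G$. Hence both $\G$ and $M$ are invariant under $\tau_a$ for $a\in U$. The space $\A$ is flat, with $M=X$.

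\begin{prop}\label{prop:stage}
Suppose that $T$ has no impostor and that $U\ne\{0\}$ is flat. Then there are an orthogonal decomposition $U=E\oplus U'$ with $E\ne\{0\}$, a vector $\theta\in U$ and a $w$-integrable $v\colon\R^d\to E$ with the following properties.
\begin{enumerate}[\rm(a)]
\item For $f\in M$, the map $r\mapsto e^{\theta\cdot r}\int v(y-r)f(y)\D y$ is the gradient of a $C^1$ function $S(\cdot,f)$ on $U$ with $S(0,f)=0$.
\item For $f\in\G$ and $r\in U$,
\[
r\text{ minimises }S(\cdot,f)\iff\int v(y-r)f(y)\D y=0\iff T(f)-r\in U'.
\]
\end{enumerate}
In particular, $U'$ is flat.
\end{prop}

We prove this in Subsections~\ref{sub:bound}--\ref{sub:finish}, after deriving the results of Section~\ref{sec:main} from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii) holds because a strict order is irreflexive.

(ii)$\Rightarrow$(iv). Start from $U_0=\A$ and apply Proposition~\ref{prop:stage} repeatedly. This gives $U_{j-1}=E_j\oplus U_j$ and functions $v_j$, until $U_m=\{0\}$ for some $m\le k$. Let $\theta_j$ be the projection onto $E_j$ of the $j$th vector $\theta$. If $r_{<j}=T_{<j}(f)$, then $g=\tau_{-r_{<j}}f$ satisfies $T(g)\in U_{j-1}$. By (a) and Fubini's theorem, $\bar S_j(r,f)$ equals the $j$th function $S(r_j,g)$. For $r_j\in E_j$, the condition $T(g)-r_j\in U_j$ means $r_j=T_j(f)$. So (b) gives (iv).

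(iv)$\Rightarrow$(iii). The score is tempered because $\int|v_j(y-a)|w(y)\D y\le e^{\kappa|a|}\int|v_j|w$. Let $r\ne T(f)$, and let $j$ be the first index with $r_j\ne T_j(f)$. The components before $j$ agree at $r$ and $T(f)$, and the $j$th expected component is strictly larger at $r$. This also proves the last sentence of the theorem.

(iii)$\Rightarrow$(i). Declare $Q\lhd Q'$ if $S$ is integrable under both laws and $\int S\D Q\prec\int S\D Q'$. In a forecasting model, integrability follows from $f\le e^{\delta(f)}w$ and \eqref{eq:light}. The random vector $\bar S(R',f)-\bar S(R,f)$ vanishes on $\{R'=R\}$, and otherwise lies in the convex set $\{x\colon0\prec x\}$. An integrable random vector with values in a convex subset of $\R^m$ has its mean in that set (Rubin and Wesler, 1958). Applying this conditionally on $\{R'\neq R\}$ gives $\E S(R,Y)\prec\E S(R',Y)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
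Let $T$ be rankable. By (iv) and induction on $j$, the $\A$-valued function $V(r,y)=\sum_jv_j(y-r_{<j}-r_j)$ identifies $T$. Let $j$ be the first index for which the $E_j$-components of $R$ and $R'$ differ with positive probability. The earlier components of the realised scores agree almost surely. The difference in component $j$ has positive mean by (iv), so the ergodic theorem applies.

Otherwise $T$ has an impostor. The event $\{R'=R\}$ contributes equally to both records. Conditioning on its complement therefore gives a forecasting model as in (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $T$ be rankable, and apply Proposition~\ref{prop:stage} with $U=\R^d$. By (b), $v\ne0$, and $v$ annihilates $T^{-1}(0)$. This set spans the annihilator of $u$ in $X$, so $v=Hu$ for some matrix $H$. Let $h$ be the field \eqref{eq:field}. For a smooth compactly supported $\varphi$, apply (a) to $f(y)=e^{-\theta\cdot y}\varphi(y)$. It shows that $r\mapsto\int h(y-r)\varphi(y)\D y$ is a gradient. Hence $h$ is curl-free. The last claim follows from Theorem~\ref{thm:main}.
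\end{proof}

\subsection{An a priori bound}\label{sub:bound}

From now on, $U$, $\G$ and $M$ are as in Proposition~\ref{prop:stage}, and all reports and shifts lie in $U$. Put $\G_0=T^{-1}(0)$ and $M_0=\{\mu\in M\colon\int\mu=0\}$.

Call $q\in M$ \emph{smooth} if $a\mapsto\tau_aq$ is a $C^\infty$ map from $U$ to $X$. Let $f\in\G$, and let $\varphi$ be a smooth compactly supported probability density on $U$. Then $\int\varphi(a)\tau_af\D a$ is smooth and lies in $\F\cap M=\G$. After a shift, we obtain a smooth $f_0\in\G_0$.

An \emph{abstract score} assigns to each $r\in U$ a bounded linear functional $S(r)=S(r,\cdot)$ on $M$. No regularity in $r$ is required. Its regret and its shifts are
\[
\Delta_S(r,f)=S(r,f)-S(T(f),f),\qquad(\sigma_aS)(r,f)=S(r+a,\tau_af)-S(a,\tau_af),
\]
the former for $f\in\G$. We have $\sigma_a\sigma_b=\sigma_{a+b}$ and, by cash-additivity,
\begin{equation}\label{eq:shift}
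\Delta_{\sigma_aS}(r,f)=\Delta_S(r+a,\tau_af).
\end{equation}

The next lemma shows that finitely many regrets control the norm of an approximately consistent score.

\begin{lem}\label{lem:bound}
There are constants $\eta,C>0$, a set $\mathcal H\subseteq\G$ on which $\delta$ and $|T|$ are bounded, and densities $f_i=\tau_{a_i}f_0\in\mathcal H$, $i=1,\dots,N$, with $|a_1|\ge1$, such that the following hold.
\begin{enumerate}[\rm(a)]
\item If $|r|\le1$ and $\mu\in M_0$ with $\|\mu\|\le\eta$, then some convex combination $p$ of the $f_i$ satisfies $p+\mu\in\mathcal H$ and $T(p+\mu)=r$.
\item Put $\mass(S)=\sum_{i=1}^N\Delta_S(0,f_i)$. Let $\eps\ge0$, and suppose that $\Delta_S(r,f)\ge-\eps$ for all $|r|\le1$ and $f\in\mathcal H$. Then, for $|r|\le1$,
\[
\|S(r)-S(0)\|\le C\Big(\max_i|S(r,f_i)-S(0,f_i)|+\eps\Big)\le C^2\big(|\mass(S)|+\eps\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The set $\{\tau_af_0\colon|a|\le2\}$ is norm compact, and $T(\tau_af_0)=a$. For small $\eta$, the set
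\[
\mathcal H=\{\tau_af_0+\mu\colon|a|\le2,\ \mu\in M_0,\ \|\mu\|\le2\eta\}
\]
therefore lies in $\G$, has bounded $\delta$, and satisfies $|T(\tau_af_0+\mu)-a|\le1$ throughout. Take a fine finite net $(a_i)$ in the ball $\{|a|\le2\}$, with $|a_1|\ge1$. Take a subordinate partition of unity, and mix it slightly with uniform weights. This gives $\gamma>0$ and continuous weights $p_i(a)\ge\gamma$ with sum one, such that $p(a)=\sum_ip_i(a)f_i$ satisfies $\|p(a)-\tau_af_0\|\le\eta$.

(a) The continuous map $a\mapsto r+a-T(p(a)+\mu)$ sends the ball $\{|a|\le2\}$ into itself. A Brouwer fixed point gives $p=p(a)$.

(b) Let $D=S(r)-S(0)$. For $\mu$ and $p$ as in (a), we have $D(p+\mu)=-\Delta_S(0,p+\mu)\le\eps$. Thus $D(\mu)\le\max_i|D(f_i)|+\eps$, and the same holds for $-\mu$. Since $M=\R f_1\oplus M_0$, the first inequality follows.

For the second, let $B=\mass(S)+N\eps\ge0$. Then
\[
D(f_i)=\Delta_S(r,f_i)-\Delta_S(0,f_i)\ge-B .
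\]
Taking $\mu=0$ above gives $\sum_ip_i(a)\big(D(f_i)+B\big)\le B+\eps$. Hence $0\le D(f_i)+B\le(B+\eps)/\gamma$ for each $i$.
\end{proof}

Let $\C$ be the convex cone of abstract scores with $S(0)=0$ and $\Delta_S\ge0$ on $U\times\G$. By \eqref{eq:shift}, it is invariant under all $\sigma_a$. Let $\Gamma$ be the lattice generated by an orthogonal basis of $U$ whose vectors have length $1/\dim U$. Any $r$ can be reached from $0$ in $O(1+|r|)$ steps of length at most one, each starting at a point $b\in\Gamma$ with $|b|\le|r|$. Apply Lemma~\ref{lem:bound}(b) to each $\sigma_bS$ and sum. This gives a constant $C'$ with
\begin{equation}\label{eq:chain}
\|S(r)\|\le C'(1+|r|)e^{\kappa|r|}\max_{b\in\Gamma,\ |b|\le|r|}\mass(\sigma_bS),\qquad S\in\C .
\end{equation}

\subsection{From the absence of impostors to an exact score}

\begin{lem}\label{lem:dual}
Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous with $\psi(s)/s\to\infty$. On $Z=\G_0\times U\times U$, put
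\[
W(g,t,r)=e^{\delta(g)^2}+e^{\psi(|t|)}+e^{\psi(|r|)}.
\]
For every $\eps>0$ there is a bounded continuous function $S$ on $U\times\R^d$ which, regarded as an abstract score, satisfies
\[
\Delta_S(r,\tau_tg)\ge\min\{1,|r-t|\}-\eps W(g,t,r)\qquad\text{on }Z.
\]
\end{lem}

\begin{proof}
By Assumption~\ref{ass:T}(ii), each $\G_0\cap K_C$ is compact. So $W\ge1$ has compact sublevel sets. By Prokhorov's theorem, the non-negative Borel measures $\nu$ on $Z$ with $\int W\D\nu\le1$ form a weakly compact convex set $\mathcal N$. Put
\[
\Phi(\nu,S)=\int\big[\min\{1,|r-t|\}-\Delta_S(r,\tau_tg)\big]\D\nu .
\]
The integrand is bounded and continuous. Hence $\Phi$ is affine and continuous in each argument, with the supremum norm on $S$. By the minimax theorem of Sion (1958),
\[
\inf_S\max_{\nu\in\mathcal N}\Phi(\nu,S)=\max_{\nu\in\mathcal N}\inf_S\Phi(\nu,S).
\]

Fix $\nu\ne0$. Draw $(g,t,r)$ from $\nu/\nu(Z)$, and set $f=\tau_tg$ and $R'=r$, so that $R=t$. This defines a forecasting model: condition \eqref{eq:light} follows from $\int W\D\nu<\infty$, the bound $\delta(f)\le\delta(g)+\kappa|t|$ and H\"older's inequality. The infimum over $S$ is $-\infty$ unless $\E S(R',Y)=\E S(R,Y)$ for all $S$, that is, unless the two records agree. In that case $R'=R$ almost surely, because there is no impostor, and then $\Phi(\nu,\cdot)=0$. So both sides equal zero.

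Choose $S$ with $\max_\nu\Phi(\nu,S)\le\eps$, and take for $\nu$ a point mass of size $1/W(g,t,r)$ at $(g,t,r)$.
\end{proof}

\begin{lem}\label{lem:exact}
There are $L\in\mathbb N$ and $S\in\C$ with $\mass(S)=1$ and $\mass(\sigma_aS)\le e^{L|a|}$ for all $a\in U$.
\end{lem}

\begin{proof}
Suppose not. We first show that for each $L$ there is an integer $n=n(L)\geq1$ such that no abstract score satisfies
\begin{equation}\label{eq:approx}
\begin{gathered}
S(0)=0,\qquad\mass(S)=1,\qquad\mass(\sigma_aS)\le e^{L|a|}\quad\text{for }|a|\le n,\\
\Delta_S(r,\tau_tg)\ge-1/n\quad\text{for }(g,t,r)\in Z\text{ with }\delta(g),|t|,|r|\le n .
\end{gathered}
\end{equation}
Indeed, suppose that $S_n$ satisfies \eqref{eq:approx} for each $n$. For fixed $a$ and large $n$, Lemma~\ref{lem:bound}(b) applies to $\sigma_aS_n$ with $\eps=1/n$. Summing over finitely many steps shows that $\|S_n(r)\|$ is bounded in $n$ for each $r$. Let $S(r,f)$ be the limit of $S_n(r,f)$ along a fixed free ultrafilter. Regrets and the numbers $\mass(\sigma_aS)$ involve only finitely many values of $S$, so they pass to the limit. Then $S$ has the properties in the lemma, contrary to our supposition.

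For $j\ge1$, put
\[
n_j=n(2j+2),\qquad B_j=2e^{n_j^2}+4e^{(j+1)n_j}.
\]
Choose $0=s_0<s_1<\cdots$ such that
\[
s_{j+1}\ge s_j+n_j\quad(j\ge1),\qquad e^{s_{j-1}}\ge n_jB_j\quad(j\ge2).
\]
Let $\psi(0)=0$, and let $\psi$ have slope $j$ on $[s_{j-1},s_j]$. Take $S$ from Lemma~\ref{lem:dual}, with $\eps\le1/(n_1B_1)$ so small that $\mass(S)\ge1/2$. This is possible because $\mass(S)\ge1-\eps\sum_iW(f_0,a_i,0)$.

The function $x\mapsto\mass(\sigma_xS)$ is bounded and continuous. So $e^{-2\psi(|x|)}\mass(\sigma_xS)$ attains its maximum at some $x\in U$, and there
\begin{equation}\label{eq:large}
\mass(\sigma_xS)\ge\tfrac12e^{2\psi(|x|)}.
\end{equation}
Put $S^*=\sigma_xS/\mass(\sigma_xS)$, and let $j$ satisfy $s_{j-1}\le|x|<s_j$. For $|a|\le n_j$ we have $\psi(|x+a|)\le\psi(|x|)+(j+1)|a|$. Maximality of $x$ therefore gives
\[
\mass(\sigma_aS^*)\le e^{(2j+2)|a|},\qquad|a|\le n_j.
\]
For $\delta(g),|t|,|r|\le n_j$, Lemma~\ref{lem:dual} together with \eqref{eq:shift} and \eqref{eq:large} gives
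\[
\Delta_{S^*}(r,\tau_tg)\ge-2\eps\,e^{-2\psi(|x|)}\,W(g,t+x,r+x)\ge-\eps B_je^{-\psi(|x|)}\ge-\frac1{n_j}.
\]
The last step uses the choice of $\eps$ if $j=1$, and $\psi(|x|)\ge s_{j-1}$ if $j\ge2$. So $S^*$ satisfies \eqref{eq:approx} with $L=2j+2$ and $n=n(L)$, a contradiction.
\end{proof}

\subsection{A common eigenvector of the shifts}

\begin{lem}\label{lem:eigen}
There are $\theta\in U$ and $S\in\C\setminus\{0\}$ such that $\|S(r)\|$ is locally bounded and $\sigma_aS=e^{\theta\cdot a}S$ for all $a\in U$.
\end{lem}

\begin{proof}
Take $L$ and $S^0$ from Lemma~\ref{lem:exact}, and put
\[
\C'=\{S\in\C\colon e^{2L|b|}S-\sigma_bS\in\C\text{ for all }b\in\Gamma\}.
\]
This convex cone is invariant under every $\sigma_a$. It contains the non-zero score $\sum_{b\in\Gamma}e^{-2L|b|}\sigma_bS^0$. The series converges by \eqref{eq:chain}, and it belongs to $\C'$ by the triangle inequality for $|b|$.

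For $S\in\C'$, inequality \eqref{eq:chain} gives
\begin{equation}\label{eq:base}
\|S(r)\|\le C'(1+|r|)e^{(\kappa+2L)|r|}\,\mass(S).
\end{equation}
So $\mass$ is positive on $\C'\setminus\{0\}$. Also, $\mathcal K=\{S\in\C'\colon\mass(S)=1\}$ is non-empty, convex and compact under pointwise convergence on $U\times M$. The maps $S\mapsto\sigma_aS/\mass(\sigma_aS)$ send $\mathcal K$ continuously into itself.

Let $\mathcal K'\subseteq\mathcal K$ be non-empty, compact, convex and invariant under all these maps. Given $a$, the Schauder--Tychonoff theorem yields an eigenvector of $\sigma_a$ in $\mathcal K'$, with some eigenvalue $\chi>0$. Since the shifts commute, $\{S\in\mathcal K'\colon\sigma_aS=\chi S\}$ is again a set of the same kind. Thus any finitely many shifts have a common eigenvector in $\mathcal K$. The fixed-point set of each map is closed. By compactness, some $S\in\mathcal K$ satisfies $\sigma_aS=\chi(a)S$ for all $a$.

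The function $\chi(a)=\mass(\sigma_aS)$ is positive and multiplicative, and it is locally bounded by \eqref{eq:base}. Hence it is an exponential.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stage}}\label{sub:finish}

Take $S$ and $\theta$ from Lemma~\ref{lem:eigen}, and put $\rho_a=e^{\theta\cdot a}\tau_{-a}$. The eigenvector property reads
\begin{equation}\label{eq:cocycle}
S(a+r,f)=S(a,f)+S(r,\rho_af),\qquad a,r\in U,\ f\in M .
\end{equation}

\emph{Step 1: $S(\cdot,q)$ is $C^\infty$ for smooth $q$.}
For $|h|\le1$, equation \eqref{eq:cocycle} gives
\[
S(2h,q)-2S(h,q)=S(h,\rho_hq-q)=O(|h|).
\]
Iterating, $S(h,q)=2^{-n}S(2^nh,q)+O(n|h|)$ as long as $2^n|h|\le1$. Taking the largest such $n$ shows that $S(h,q)\to0$ as $h\to0$. Since $\rho_aq$ is also smooth, \eqref{eq:cocycle} shows that $S(\cdot,q)$ is continuous. Now average \eqref{eq:cocycle} against a smooth compactly supported density $\varphi$:
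\[
S(a,q)=\int\varphi(r)S(a+r,q)\D r-\int\varphi(r)S(r,\rho_aq)\D r .
\]
The first term is a convolution with $\varphi$. In the second, $a\mapsto\rho_aq$ is $C^\infty$ in norm, and $\|S(r)\|$ is bounded on the support of $\varphi$. So both terms are $C^\infty$ in $a$.

\emph{Step 2: the derivative of $S$.}
The $f_i$ are smooth. So Step 1 and the first inequality of Lemma~\ref{lem:bound}(b) give $\|S(h)\|=O(|h|)$. By \eqref{eq:cocycle}, $S(\cdot,f)$ is then locally Lipschitz for every $f\in M$. Let $(e_i)$ be an orthonormal basis of $U$. Along a fixed free ultrafilter, define bounded linear functionals on $M$ by
\[
J_i^\pm(f)=\lim_n\,nS(\pm e_i/n,f).
\]
We use the following fact twice.
\begin{quote}
$(*)$ A linear functional on $M$ that vanishes on smooth elements and is non-negative on $\G_0$ is zero.
\end{quote}
To see this, apply Lemma~\ref{lem:bound}(a) with $r=0$. For each small $\mu\in M_0$, there is a smooth $p$ with $p+\mu\in\G_0$. So the functional is non-negative on a ball in $M_0$, and hence zero on $M_0$. It also vanishes at $f_0$, which proves $(*)$.

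Both $J_i^+(f)$ and $J_i^-(f)$ are non-negative whenever $0$ minimises $S(\cdot,f)$, and in particular on $\G_0$. Their sum vanishes on smooth elements by Step 1. So $J_i^-=-J_i^+$ by $(*)$. Therefore $J=\sum_iJ_i^+e_i\colon M\to U$ satisfies
\begin{equation}\label{eq:foc}
J(f)=0\qquad\text{whenever $0$ minimises }S(\cdot,f).
\end{equation}
By \eqref{eq:cocycle} and Rademacher's theorem, for each $f\in M$,
\begin{equation}\label{eq:grad}
\nabla S(r,f)=J(\rho_rf)\qquad\text{for almost all }r.
\end{equation}

Let $E=J(M)$, let $U'$ be its orthogonal complement in $U$, and let $P_E$ be the projection onto $E$. By \eqref{eq:grad}, $S(r)=S(P_Er)$. Since $S\ne0$, we have $E\ne\{0\}$.

If $e\in E$ is orthogonal to $J(q)$ for all smooth $q$, then $e\cdot J=0$ by \eqref{eq:foc} and $(*)$, so $e=0$. Thus $J$ maps the smooth elements onto $E$. As $J(f_0)=0$, we may subtract multiples of $f_0$. This gives a linear map $Q\colon E\to M_0$ with smooth values and $J(Qb)=b$.

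\emph{Step 3: the first-order condition is sufficient.}
Put $\G'=T^{-1}(U')$. We claim that
\begin{equation}\label{eq:flat}
\G'=\G\cap\ker J .
\end{equation}
If $f\in\G'$, then $S(T(f))=S(0)$. So $0$ minimises $S(\cdot,f)$, and $J(f)=0$. Thus $\G'$ is a non-empty, relatively norm closed subset of the convex set $\G\cap\ker J$. It remains to show that it is relatively open.

Fix $f\in\G'$. For small $b\in E$ and small $\mu\in M_0\cap\ker J$, put
\[
z(b,\mu)=P_ET(f+Qb+\mu).
\]
If $z(b,\mu)=0$, then $f+Qb+\mu\in\G'\subseteq\ker J$, and hence $b=0$.

Now let $|b|=\beta$ be small and positive, and let $z=z(b,0)$. Then $z\ne0$, and $z\to0$ uniformly as $\beta\to0$. Consistency gives $S(z,f+Qb)\le0\le S(z,f)$. By Step 1, therefore,
\[
0\ge S(z,Qb)=z\cdot b+O(|z|^2|b|).
\]
So we can fix $\beta$ such that $z(b,0)\notin\{sb\colon s\ge0\}$ for all $|b|=\beta$. By compactness of the sphere, the same holds for $z(b,\mu)$ when $\|\mu\|$ is small enough.

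For such $\mu$, the map $z(\cdot,\mu)$ has a zero in the ball $\{|b|\le\beta\}$. Otherwise $b\mapsto\beta z(b,\mu)/|z(b,\mu)|$ would be a continuous self-map of the ball without a fixed point. As noted above, the zero must be $b=0$. Hence $f+\mu\in\G'$, which proves \eqref{eq:flat}.

\emph{Step 4: $J$ is given by a function.}
By \eqref{eq:flat}, the closed ball of radius $\eta$ in $M_0\cap\ker J$ equals
\[
\{\mu\in M_0\colon\|\mu\|\le\eta,\ T(f_0+\mu)\in U'\}.
\]
This set is weak$^*$ closed by Assumption~\ref{ass:T}(ii). By the Krein--\v Smulian theorem, $M_0\cap\ker J$ is weak$^*$ closed in $X$. It has finite codimension, so every linear map on $X$ that vanishes on it is weak$^*$ continuous. Apply this to any linear extension $X\to E$ of $J$. We obtain a $w$-integrable $v\colon\R^d\to E$ with $J(f)=\int vf$ on $M$.

\emph{Step 5: conclusion.}
We now have
\[
J(\rho_rf)=e^{\theta\cdot r}\int v(y-r)f(y)\D y .
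\]
This is continuous in $r$, because translation is continuous in $L^1(w)$. So \eqref{eq:grad} holds everywhere, which is (a).

For (b), a minimiser $r$ is a zero of the gradient. By \eqref{eq:flat} applied to $\tau_{-r}f$, the gradient vanishes exactly when $T(f)-r\in U'$. In that case $S(r)=S(T(f))$, so $r$ is a minimiser. Finally, \eqref{eq:flat} and Step 4 show that $U'$ is flat. \qed

\section{Proofs for Section~\ref{sec:appl}}

We use an elementary fact. Suppose that a curl-free field is smooth on each side of a piece of a hyperplane, up to that piece. Then its jump across the piece is normal to the hyperplane. Indeed, a tangential jump would contribute a surface measure to the curl.

\begin{proof}[Proof of Proposition~\ref{prop:ear}]
(i) Under $f\in\F$, each marginal distribution function is continuous and strictly increasing. So $r_i\mapsto\E(Y_i-r_i)^+$ is strictly convex, with derivative $-\p(Y_i>r_i)$. Let $r(q)$ be the vector of marginal $(1-q)$-quantiles. As $q$ runs through $(0,1)$, the sum $\sum_i\E(Y_i-r_i(q))^+$ increases strictly and continuously from $0$ to $\infty$. It equals $c$ for exactly one $q$. The corresponding $r(q)$ satisfies the Lagrange conditions with multiplier $1/q$. By strict convexity, it is the unique solution of \eqref{eq:ear}. Hence $T$ is identified by $u(y-r)$, where
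\[
u(y)=\big(\ell(y),\ \one\{y_1>0\}-\one\{y_d>0\},\ \dots,\ \one\{y_{d-1}>0\}-\one\{y_d>0\}\big).
\]
Cash-additivity is clear. Along a convergent sequence in $K_C$, the quantile functions converge locally uniformly. The sums above converge as well, by uniform integrability. Strict monotonicity in $q$ then gives convergence of the roots, and hence of $T$.

(ii) Suppose that \eqref{eq:field} is curl-free. Write
\[
Hu=a\,\ell+\sum_{i=1}^db_i\one\{y_i>0\},\qquad a,b_i\in\R^d,\quad\sum_ib_i=0 .
\]
The jump across $\{y_i=0\}$ forces $b_i$ to be a multiple of the $i$th coordinate vector. So all $b_i$ vanish. If $a\ne0$, then the gradient of $e^{-\theta\cdot y}\ell(y)$ is parallel to $a$. This function is then constant along $a^\perp$, and so $\ell<0$ on a whole line through the origin. But $\ell$ tends to infinity in at least one direction of every line. Thus $Hu=0$. Corollary~\ref{cor:test} and Theorem~\ref{thm:main} give the claim.

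(iii) Let $t=T(f)$, so that $\bar S_n(t,f)=-e^{-n\pi\cdot t}$. If $r\ne t$ and $\pi\cdot r\le\pi\cdot t$, then $r$ violates the constraint, so $\bar S_n(r,f)>0$ for large $n$. If $\pi\cdot r>\pi\cdot t$, then $\bar S_n(r,f)=o(e^{-n\pi\cdot t})$. In both cases $\bar S_n(t,f)<\bar S_n(r,f)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Write $Hu=a\ell+B\nabla\ell$, where $a\in\R^d$ and $B\pi=0$. The field \eqref{eq:field} is curl-free exactly when $P_{ij}(\partial)\ell=0$ for all $i\neq j$, where
\[
P_{ij}(\xi)=(\xi_i-\theta_i)(a+B\xi)_j-(\xi_j-\theta_j)(a+B\xi)_i .
\]
Suppose that $\ell$ satisfies no equation of the excluded kind. Then all $P_{ij}$ are zero. So $\xi_i-\theta_i$ divides $(a+B\xi)_i$, and the quotient is a constant $s$ that does not depend on $i$. Hence $B=sI$ and $a=-s\theta$. Since $B\pi=0$, we get $s=0$ and $Hu=0$. Corollary~\ref{cor:test} applies.
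\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
The right-hand sides of \eqref{eq:net} define a map $\Psi_f$ on $\R^2$, which is a $\lambda$-contraction in the maximum norm. So $T(f)$ exists and is unique, and $T$ is cash-additive. For $\{i,j\}=\{1,2\}$, the variable $Y_i+\lambda(Y_j-r_j)^+$ has a continuous and strictly increasing distribution function. Hence $T$ is identified by $u(y-r)$, where
\[
u_i(y)=\one\{y_i+\lambda y_j^+\le0\}-\alpha .
\]
For the same reason, $f_n\to f$ implies $\Psi_{f_n}\to\Psi_f$ pointwise. Continuity of $T$ then follows from
\[
(1-\lambda)\,|T(f_n)-T(f)|_\infty\le|\Psi_{f_n}(T(f))-T(f)|_\infty .
\]

The function $u_1$ jumps across the rays with directions $(0,-1)$ and $(-\lambda,1)$. The function $u_2$ jumps across those with directions $(-1,0)$ and $(1,-\lambda)$. These four rays are distinct. If \eqref{eq:field} is curl-free, each column of $H$ is therefore orthogonal to two linearly independent vectors. So $H=0$, and Corollary~\ref{cor:test} applies.
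\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acerbi C, Sz\'ekely B. 2014. Backtesting expected shortfall. \emph{Risk} \textbf{27}: 76--81.

Acharya VV, Pedersen LH, Philippon T, Richardson M. 2017. Measuring systemic risk. \emph{Review of Financial Studies} \textbf{30}: 2--47.

Adrian T, Brunnermeier MK. 2016. CoVaR. \emph{American Economic Review} \textbf{106}: 1705--1741.

Armenti Y, Cr\'epey S, Drapeau S, Papapantoleon A. 2018. Multivariate shortfall risk allocation and systemic risk. \emph{SIAM Journal on Financial Mathematics} \textbf{9}: 90--126.

Bellini F, Bignozzi V. 2015. On elicitable risk measures. \emph{Quantitative Finance} \textbf{15}: 725--733.

Choquet G, Deny J. 1960. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{Comptes Rendus de l'Acad\'emie des Sciences} \textbf{250}: 799--801.

Dhaene J, Tsanakas A, Valdez EA, Vanduffel S. 2012. Optimal capital allocation principles. \emph{Journal of Risk and Insurance} \textbf{79}: 1--28.

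Emmer S, Kratz M, Tasche D. 2015. What is the best risk measure in practice? A comparison of standard measures. \emph{Journal of Risk} \textbf{18}: 31--60.

Feinstein Z, Rudloff B, Weber S. 2017. Measures of systemic risk. \emph{SIAM Journal on Financial Mathematics} \textbf{8}: 672--708.

Fissler T, Hlavinov\'a J, Rudloff B. 2021. Elicitability and identifiability of set-valued measures of systemic risk. \emph{Finance and Stochastics} \textbf{25}: 133--165. Preprint version: arXiv:1907.01306.

Fissler T, Hoga Y. 2024a. Backtesting systemic risk forecasts using multi-objective elicitability. \emph{Journal of Business \& Economic Statistics} \textbf{42}: 485--498. Numbering refers to arXiv:2104.10673.

Fissler T, Hoga Y. 2024b. How to compare copula forecasts? arXiv:2410.04165.

Fissler T, Ziegel JF. 2016. Higher order elicitability and Osband's principle. \emph{Annals of Statistics} \textbf{44}: 1680--1707.

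Fissler T, Ziegel JF. 2019. Order-sensitivity and equivariance of scoring functions. \emph{Electronic Journal of Statistics} \textbf{13}: 1166--1211.

Frongillo R, Kash IA. 2015. Vector-valued property elicitation. \emph{Proceedings of Machine Learning Research} \textbf{40}: 710--727.

Frongillo R, Kash IA. 2021. Elicitation complexity of statistical properties. \emph{Biometrika} \textbf{108}: 857--879.

Girardi G, Erg\"un AT. 2013. Systemic risk measurement: Multivariate GARCH estimation of CoVaR. \emph{Journal of Banking \& Finance} \textbf{37}: 3169--3180.

Gneiting T. 2011. Making and evaluating point forecasts. \emph{Journal of the American Statistical Association} \textbf{106}: 746--762.

Gneiting T, Ranjan R. 2013. Combining predictive distributions. \emph{Electronic Journal of Statistics} \textbf{7}: 1747--1782.

Jia J. 2026. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009.

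Koike T, Chen CWS, Lin EMH. 2024. Forecasting and backtesting gradient allocations of expected shortfall. arXiv:2401.11701.

Lambert N, Pennock DM, Shoham Y. 2008. Eliciting properties of probability distributions. In \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

Margulis GA. 1966. Positive harmonic functions on nilpotent groups. \emph{Soviet Mathematics Doklady} \textbf{7}: 241--244.

Murphy AH, Winkler RL. 1987. A general framework for forecast verification. \emph{Monthly Weather Review} \textbf{115}: 1330--1338.

Nolde N, Ziegel JF. 2017. Elicitability and backtesting: Perspectives for banking regulation. \emph{Annals of Applied Statistics} \textbf{11}: 1833--1874.

Osband KH. 1985. \emph{Providing Incentives for Better Cost Forecasting}. Ph.D.\ thesis, University of California, Berkeley.

Rahman D. 2012. But who will monitor the monitor? \emph{American Economic Review} \textbf{102}: 2767--2797.

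Rochet JC. 1987. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} \textbf{16}: 191--200.

Rubin H, Wesler O. 1958. A note on convexity in Euclidean $n$-space. \emph{Proceedings of the American Mathematical Society} \textbf{9}: 522--523.

Sion M. 1958. On general minimax theorems. \emph{Pacific Journal of Mathematics} \textbf{8}: 171--176.

Steinwart I, Pasin C, Williamson R, Zhang S. 2014. Elicitation and identification of properties. \emph{Proceedings of Machine Learning Research} \textbf{35}: 482--526.

Weber S. 2006. Distribution-invariant risk measures, information, and dynamic consistency. \emph{Mathematical Finance} \textbf{16}: 419--441.
\endgroup

\end{document}
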